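# Curse of Dimensionality in Probabilistic Pivot-based Search on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Volnyansky and Pestov proved a curse of dimensionality for pivot-based indexes that never miss an answer. We determine how much of it survives when a fraction of the answers may be missed.

The dataset consists of $n$ uniform random points on the sphere in $\mathbb R^d$, with $d$ superlogarithmic and subpolynomial in $n$. Query centres are uniform, the query radius is the typical nearest neighbour distance, and only distance computations are counted. An index may choose its pivots after seeing the data. It examines a data point when every query-to-pivot distance lies in an interval assigned to that point and pivot.

If $d=\omega(\ln^3 n)$, every such index with $o(n/\ln n)$ pivots is asymptotically no better than scanning a random part of the dataset, and this condition on $d$ is necessary. In the same range, the least cost of finding a fixed fraction $\theta\in(0,1)$ of the answers is $(\theta+o(1))\,n\ln\ln n/\ln n$. If $d\sim2\beta^2\ln^3n/(\ln\ln n)^2$, the least cost is $n^{\kappa+o(1)}$, where $\kappa(1-\sqrt{1-\kappa})=\min(\beta,1)$.

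## I. Introduction

A pivot-based index discards a data point when the triangle inequality shows that it lies outside the query ball. Volnyansky and Pestov [Vol09] proved that in concentrated spaces whose balls have VC dimension $O(d)$, this leaves a linear number of points to be scanned. Their theorem, in the corrected form of [Pes12], covers any choice of $o(n/(d\log n))$ pivots. It assumes that points are discarded at a radius no smaller than the nearest neighbour distance.

A well-known remedy for the curse violates precisely this assumption. Chávez and Navarro [Cha03] "stretch" the triangle inequality: they discard at a smaller radius, and report large savings with few lost answers. The argument of [Vol09] says nothing once the radius is as small as the fluctuations of the distances to the pivots. We ask whether its conclusion still holds.

We answer this for uniform data on the sphere, in the cost model and dimension range of [Vol09], for all indexes that test each pivot distance against an interval. The answer changes in the interior of that range.

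- For $d=\omega(\ln^3n)$ the curse extends in a strong form. With $o(n/\ln n)$ pivots, the fraction of answers found exceeds the fraction of data scanned by at most $o(1)$. This fails whenever $d=O(\ln^3n)$.
- For $d=\omega(\ln^3n)$ and any number of pivots, the best speed-up over a random partial scan with the same fixed success rate is $(1+o(1))\ln n/\ln\ln n$.
- Polynomial speed-ups disappear at $d\sim2\ln^3n/(\ln\ln n)^2$. Below this point we find the optimal exponent. Stretching with random pivots attains it, so no pivot selection technique can improve it.

Both constructions that we use are known [Cha03, Isc18], and we analyse them in Sect. III. The main work is to show that nothing in the model does better. In place of concentration we use Nazarov's anti-concentration inequality (Sect. IV), a sharp bound on how well $k$ pivots can be fitted to $n$ random points (Sect. V), and a doubly exponential lower bound on the Gaussian measure of a translated polyhedron (Sect. VI). The theorems are in Sect. VII, together with a version in which the discarding radius adapts to the query.

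## II. Spheres, datasets, and queries

Write $\ell=\ln n$. Throughout, $n\to\infty$ and
$$d=\omega(\ell),\qquad d=n^{o(1)}.$$
Inequalities involving $n$ are asserted for large $n$. The letter $C$ denotes constants that depend only on parameters declared to be fixed.

The domain is the unit sphere $S\subset\mathbb R^d$, with the geodesic distance $\rho(x,y)=\arccos\langle x,y\rangle$ and the uniform probability measure $\mu$. The dataset $X=(x_1,\dots,x_n)$ and the query centre $q$ are drawn independently from $\mu$. A query asks for the data points in the closed ball $B_r(q)$, where $\delta=\cos r>0$ satisfies
$$d\delta^2=(2+o(1))\ell.$$
By (2) below, this includes every radius at which the expected number of answers is constant.

We denote by $Z$ a standard Gaussian vector, by $\gamma$ its law, and by $\Phi$ the standard normal distribution function.

If $x\sim\mu$ and $Y=\sqrt d\,x$, comparison of moments gives $\mathrm Ee^{\langle v,Y\rangle}\le e^{|v|^2/2}$. The same holds when $Y$ is a concatenation of independent such vectors. Let $\Pi$ be an orthogonal projection of rank $m$, and let $|t|<1$. Integrating over independent $Z$ and $Y$ in the two possible orders gives
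$$\mathrm E\,e^{t^2|\Pi Y|^2/2}=\mathrm E\,e^{t\langle\Pi Z,Y\rangle}\le(1-t^2)^{-m/2}.\tag{1}$$

A coordinate of $x$ has density $c_d(1-s^2)^{(d-3)/2}$, with $c_d=\Theta(\sqrt d)$. Its upper tail $F$ satisfies, for $y>0$ and fixed $b>0$,
$$F(y)\le e^{-dy^2/2},\qquad F(b\delta)=n^{-b^2+o(1)}.\tag{2}$$
For the lower estimate, integrate the density over $[b\delta,b\delta+d^{-1/2}]$. The logarithmic derivative of the density at $s>0$ is at most $-(d-3)s$, so
$$F(y')\ge e^{(d-3)y'(y-y')}F(y)\qquad(0<y'<y<1).\tag{3}$$

Let $\mu_x$ be $\mu$ conditioned on $B_r(x)$, and let $\mu_{x,a}$ be the uniform probability measure on $\{q\in S:\langle q,x\rangle=a\}$. Then $\mu_x$ is a mixture of the $\mu_{x,a}$ with $a\ge\delta$. For fixed $\eta>0$, (2) gives
$$\mu_x\{q:\langle q,x\rangle>(1+\eta)\delta\}=n^{-2\eta-\eta^2+o(1)}.\tag{4}$$

## III. Probabilistic pivot-based indexing

**Definition III.1.** Given pivots $P=(p_1,\dots,p_k)$ in $S$, a *box* is a set
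$$\{q\in S:\rho(q,p_i)\in I_i\text{ for all }i\},$$
where the $I_i$ are closed, possibly empty, intervals. A *filter* consists of pivots and one box $Q_j$ for each data point. All of these may depend on $X$ in any way.

On a query $q$, the filter computes the $k$ distances $\rho(q,p_i)$, and then computes $\rho(q,x_j)$ for those $j$ with $q\in Q_j$. Its *scanned fraction*, *cost* and *recall* are
$$\sigma=\frac1n\sum_j\mu(Q_j),\qquad \mathrm{cost}=k+n\sigma,\qquad \mathrm{rec}=\frac1n\sum_j\mu_{x_j}(Q_j).$$
We write $\mathrm{OPT}_\theta(X)$ for the infimum of the costs of filters with recall at least $\theta$.

The recall is the expected number of answers returned, divided by the expected number of correct answers. Scanning a fixed part of the dataset gives $\mathrm{rec}=\sigma$.

As in [Vol09], put
$$\rho_k(q,x)=\max_i|\rho(q,p_i)-\rho(x,p_i)|.$$
The boxes $Q_j=\{q:\rho_k(q,x_j)\le t\}$ give the exact index when $t=r$, and the *stretched filter* of [Cha03] when $t<r$.

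**Lemma III.2.** *Fix $b,c\in(0,1)$, and let $k=\lceil n^c\rceil$ and $1/\ell\le\eta\le1$. There is a threshold $t$ such that, for every dataset, the stretched filter with $k$ independent uniform pivots satisfies*
$$\mathrm E\,\mathrm{rec}\ge e^{-\eta}-o(1),\qquad \mathrm E\,\sigma\le n^{-(1-b)^2+o(1)}+\exp\bigl(-\eta k^{(b-o(1))\delta}\bigr).$$

*Proof.* Define $y$ by $2F(y)=\eta/k$. By (2), $dy^2=(2+o(1))\ln k$. Put
$$t=y\sqrt{\frac{2-2\delta}{1-4\delta^2}}.$$
For a pair with $\langle q,x\rangle=a$ and a uniform pivot $p$, let $f(a)$ be the probability that $|\rho(q,p)-\rho(x,p)|>t$. The pair passes the filter with probability $(1-f(a))^k$. We have $|q-x|=\sqrt{2-2a}$ and
$$|\langle q-x,p\rangle|\le|\rho(q,p)-\rho(x,p)|\le\frac{|\langle q-x,p\rangle|}{\sqrt{1-4\delta^2}}.$$
The first inequality always holds. The second holds unless $|\langle q,p\rangle|$ or $|\langle x,p\rangle|$ exceeds $2\delta$, which has probability at most $n^{-3}$.

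For $a\ge\delta$ we obtain $f(a)\le\eta/k+n^{-3}$, which gives the bound on recall.

For $a\le(1-b)\delta$ we obtain $f(a)\ge2F(y')$, where
$$y'=\frac{t}{\sqrt{2-2(1-b)\delta}}=y\bigl(1-(b/2+o(1))\delta\bigr).$$
By (3), $f(a)\ge(\eta/k)\,k^{(b-o(1))\delta}$. The queries with $a>(1-b)\delta$ have measure $n^{-(1-b)^2+o(1)}$. ∎

The second construction uses the memory vectors of Iscen, Furon, Gripon, Rabbat and Jégou [Isc18]. We only choose their parameters.

**Lemma III.3.** *For fixed $\theta\in(0,1)$, with probability $1-o(1)$,*
$$\mathrm{OPT}_\theta(X)\le(\theta+o(1))\,\frac{n\ln\ell}{\ell}.$$

*Proof.* Fix $0<\varepsilon<1-\theta$ and put $m=\lfloor(1-\varepsilon)\ell/\ln\ell\rfloor$. Form $k=\lceil(\theta+\varepsilon)n/m\rceil$ disjoint groups of $m$ consecutive data points. A group with sum $s$ gets the pivot $p=s/|s|$, and its members get the box
$$\{q:\sqrt d\,\langle q,p\rangle\ge\sqrt{2\ln\ell}\}.$$
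All other points get the empty box. By (2), the cost is at most $k+n/\ell$.

For a member $x$ of the group, $\langle x,s\rangle$ has mean $1$ and variance $(m-1)/d$. Also, $|s|^2$ has mean $m$ and variance $2m(m-1)/d$. Hence $\sqrt m\,\langle x,p\rangle\to1$ in probability.

Under $\mu_{x,a}$ with $a\ge\delta$, the variable $\sqrt d\langle q,p\rangle$ has variance at most $2$. With probability $1-o(1)$ over the group, its mean is
$$a\sqrt d\,\langle x,p\rangle\ge(1-o(1))\sqrt{2\ln\ell/(1-\varepsilon)}.$$
By Chebyshev's inequality, $\mathrm E[1-\mu_{x_j}(Q_j)]=o(1)$ for every grouped point. By Markov's inequality, the recall is at least $\theta$ with probability $1-o(1)$. Now let $\varepsilon\to0$. ∎

## IV. Anti-concentration of measure

Put $\|z\|_P=\max_i|\langle z,p_i\rangle|$. Every box has the form $Q=\{q\in S:\sqrt d\,q\in K\}$, where
$$K=\{z\in\mathbb R^d:\ \pm\langle z,p_i\rangle\le b_i^\pm\text{ for all }i\}.\tag{5}$$
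For real $h$, let $K^h$ be obtained by adding $h$ to every $b_i^\pm$. Translates of these polyhedra again have the form (5).

**Theorem IV.1** (Nazarov [Naz03]; see [Che17, Theorem 2]). *For every $K$ of the form (5) and every $h>0$,*
$$\gamma(K^h)-\gamma(K)\le h\bigl(\sqrt{2\ln(2k)}+2\bigr).$$

We also use the Neyman–Pearson lemma for a Gaussian shift. For every Borel set $E$ and every vector $v$,
$$\Pr(Z+v\in E)\le\Phi\bigl(\Phi^{-1}(\gamma(E))+|v|\bigr).\tag{6}$$
We set $\Phi^{-1}(y)=\infty$ for $y\ge1$.

To transfer these facts to the sphere, fix $x\in S$ and write $\xi=\langle Z,x\rangle$ and $Z^\perp=Z-\xi x$. The points
$$q=\frac Z{|Z|},\qquad q_a=ax+\sqrt{1-a^2}\,\frac{Z^\perp}{|Z^\perp|}$$
have laws $\mu$ and $\mu_{x,a}$.

**Lemma IV.2.** *Let $d\ge\ell^2$, $k\le n$, $0\le a\le2\delta$ and $1\le u\le\sqrt\ell$. Outside an event of probability at most $Ce^{-u^2/2}$, we have $|\xi|\le u$, and both*
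$$\|\sqrt d\,q-Z\|_P\quad\text{and}\quad\|\sqrt d\,q_a-Z-(a\sqrt d-\xi)x\|_P$$
*are at most $Cu\sqrt{\ell/d}$.*

*Proof.* By Gaussian concentration, outside such an event $|\xi|\le u$ and both $|Z|$ and $|Z^\perp|$ equal $\sqrt d+O(u)$. Since $a^2=O(d^{-1/2})$, the factors $\sqrt d/|Z|$ and $\sqrt{d(1-a^2)}/|Z^\perp|$ are then $1+O(u/\sqrt d)$. By a union bound, $\|Z\|_P$ and $\|Z^\perp\|_P$ are at most $2\sqrt\ell$, except with probability $4/n$. ∎

The next lemma shows that, when $d=\omega(\ell^3)$, a box cannot detect a component of $x$ that is nearly orthogonal to every pivot.

**Lemma IV.3.** *Fix $C_0$, and let $d\ge\ell^2$ and $k\le n$. Suppose that $x\in S$ and $x=x'+x''$, with $\|x'\|_P\le C_0\sqrt{\ell/d}$. Then for every box $Q$ and every $0\le a\le2\delta$,*
$$\mu_{x,a}(Q)\le\Phi\Bigl(\Phi^{-1}\bigl(\mu(Q)+Cn^{-1/2}\bigr)+a\sqrt d\,|x''|\Bigr)+2|x''|+C\sqrt{\ell^3/d}.\tag{7}$$
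*Consequently,*
$$\mu_x(Q)\le\mu(Q)+C\sqrt\ell\,|x''|+C\sqrt{\ell^3/d}.\tag{8}$$

*Proof.* Apply Lemma IV.2 with $u=\sqrt\ell$. Outside the exceptional event, $\|(a\sqrt d-\xi)x'\|_P=O(\ell/\sqrt d)$. So for a suitable $h=C\ell/\sqrt d$,
$$\gamma(K^{-h})\le\mu(Q)+Cn^{-1/2},$$
$$\mu_{x,a}(Q)\le\Pr\bigl(Z-\xi x''+a\sqrt d\,x''\in K^h\bigr)+Cn^{-1/2}.$$

The vector $Z-\xi x''$ equals $(I-x''x^{\mathsf T})Z$. If $|x''|\le1/2$, its relative entropy with respect to $\gamma$ is
$$\tfrac12|x''|^2-\langle x,x''\rangle-\ln(1-\langle x,x''\rangle)\le\tfrac32|x''|^2.$$
By Pinsker's inequality, its law is within total variation distance $2|x''|$ of $\gamma$. The same bound is trivial if $|x''|>1/2$.

We may therefore drop the term $\xi x''$ at a cost of $2|x''|$. By Theorem IV.1, we may then replace $K^h$ by $K^{-h}$ at a cost of $O(h\sqrt\ell)$. Now (6) gives (7), since $n^{-1/2}\le\sqrt{\ell^3/d}$. Inequality (8) follows from (4) with $\eta=1$ and the fact that $\Phi$ is 1-Lipschitz. ∎

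## V. Pivots fitted to the dataset

The filter of Lemma III.3 has about $n\ln\ell/\ell$ pivots. These have many more than $n$ real parameters, so the uniform convergence argument of [Vol09] does not apply. We show instead that each pivot can capture essentially one unit of squared length in total. The rounding step is a form of Maurey's empirical method [Pis81].

**Lemma V.1.** *Fix $0<\varepsilon\le1/2$. With probability $1-O(1/n)$, for every $k\le n$ and every choice of $k$ pivots, there are decompositions $x_j=x_j'+x_j''$ such that*
$$\|x_j'\|_P\le\sqrt{\frac{8\ell}{\varepsilon d}}\quad\text{for all }j,\qquad\sum_j|x_j''|^2\le(1+\varepsilon)k.$$

*Proof.* Put $\tau^2=8\ell/\varepsilon$. Let $Y$ be the $n\times d$ matrix with rows $y_j=\sqrt d\,x_j$, and regard $P$ as a $k\times d$ matrix. For matrices, $|\cdot|$ is the Frobenius norm and $|\cdot|_1$ is the sum of the absolute values of the entries.

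Let $y_j'=\sqrt d\,x_j'$ be the point of $\{z:\|z\|_P\le\tau\}$ nearest to $y_j$. The optimality conditions give coefficients $\Lambda_{ji}$ with
$$y_j-y_j'=\sum_i\Lambda_{ji}p_i,\qquad\Lambda_{ji}\langle p_i,y_j'\rangle=\tau|\Lambda_{ji}|.$$
Therefore
$$d\sum_j|x_j''|^2=|\Lambda P|^2=2\langle\Lambda P,Y\rangle-|\Lambda P|^2-2\tau|\Lambda|_1.$$

Round the entries of $\Lambda$, independently and without bias, to adjacent multiples of $\tau$. The result $\tilde\Lambda$ satisfies $\mathrm E|\tilde\Lambda|_1=|\Lambda|_1$ and $\mathrm{Var}\,\tilde\Lambda_{ji}\le\tau|\Lambda_{ji}|$. The pivots are unit vectors, so $\mathrm E|\tilde\Lambda P|^2\le|\Lambda P|^2+\tau|\Lambda|_1$. Thus some outcome $\tilde\Lambda=\tau W$, with $W$ an integer matrix, satisfies
$$d\sum_j|x_j''|^2\le2\langle\tilde\Lambda P,Y\rangle-|\tilde\Lambda P|^2-\tau|\tilde\Lambda|_1\le|\Pi_WY|^2-\tau^2|W|_1.$$
Here $\Pi_W$ is the orthogonal projection onto $\{WG:G\in\mathbb R^{k\times d}\}$. This subspace has dimension at most $kd$ and is determined by $W$ alone.

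If $W=0$, the right side is zero. For a fixed $W$ with $|W|_1=s\ge1$, use (1) with $t^2=\varepsilon$, together with $-\ln(1-\varepsilon)\le\varepsilon(1+\varepsilon)$. This gives
$$\Pr\bigl(|\Pi_WY|^2>(1+\varepsilon)kd+\tau^2s\bigr)\le e^{-\varepsilon\tau^2s/2}=n^{-4s}.$$
For each $k\le n$ there are at most $(2n^2)^s$ such matrices. Summing over $s$ and $k$ proves the lemma. ∎

## VI. Translates of polyhedra

When $d=o(\ell^3)$, the error term in (7) is useless. We need to know how small a polyhedron of constant Gaussian measure can become after a translation too large for Nazarov's inequality.

Let $\mathcal P$ be the set of orthogonal projections onto spans of subsets of the pivots, including the zero projection. It contains at most $k^m$ projections of rank $m$.

**Theorem VI.1.** *Let $K$ have the form (5), with $\gamma(K)\ge\theta>0$. Suppose that $v\in\mathbb R^d$ and $A,D\ge0$ satisfy*
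$$\mathrm E\max_{\Pi\in\mathcal P}\bigl(|\langle\Pi Z,v\rangle|-A\operatorname{rk}\Pi\bigr)\le1,\qquad|\Pi v|^2\le D\operatorname{rk}\Pi\quad(\Pi\in\mathcal P).\tag{9}$$
*Then, with $C_\theta$ depending only on $\theta$,*
$$\ln\frac1{\gamma(K+v)}\le C_\theta\bigl(1+A+D\ln(2k)\bigr)^2e^{A}.$$

The proof projects a Gaussian point onto a moving copy of $K$. We show that the expected codimension of the face it reaches grows at most exponentially, and then use the projection to map $K$ into $K+v$. Relating face dimensions to Stein's identity is an idea from shape-restricted regression [Mey00].

*Proof.* Let $\pi$ be the nearest point map onto $K$, and put $R(z)=z-\pi(z)$. The map $R$ is Lipschitz and piecewise affine, and $\nabla|R|^2=2R$. On the set of points projecting into the relative interior of a given face, $\pi$ is the projection onto the affine hull of that face. Hence the derivative $J$ of $R$ is, almost everywhere, the projection onto the span of the normals of the constraints that are tight on the face. In particular, $J\in\mathcal P$.

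By Theorem IV.1, there is $h>0$ with $h^{-2}\le C_\theta\ln(2k)$ and $\gamma(K^{-h})\ge\theta/2$. Define
$$w(z)=\min\{1,\operatorname{dist}(z,K^c)/h\}^2.$$
Then $w$ vanishes outside $K$, $|\nabla w|\le2\sqrt w/h$ almost everywhere, and $\bar w=\mathrm Ew(Z)\ge\theta/2$.

Write $w=w(Z)$, $R_s=R(Z-sv)$ and $J_s=J(Z-sv)$, and put
$$N(s)=\mathrm E[w\operatorname{tr}J_s],\qquad M(s)=\mathrm E[w\langle Z,R_s\rangle],\qquad V(s)=\mathrm E[w|R_s|^2].$$

*Step 1: growth of $N$.* Since $R$ is Lipschitz, Fubini's theorem shows that $M$ and $V'(s)=-2\mathrm E[w\langle R_s,v\rangle]$ are absolutely continuous and can be differentiated under the expectation. By (9), for almost every $s$,
$$|M'(s)|=|\mathrm E[w\langle Z,J_sv\rangle]|\le AN(s)+1,\qquad V''(s)=2\mathrm E[w|J_sv|^2]\le2DN(s).$$
Also $M(0)=V(0)=V'(0)=0$, because $R$ vanishes on $K$.

Put $\lambda=A+1$ and $N_*=\sup_{0\le s\le2}e^{-\lambda s}N(s)$, which is at most $d$. Integration gives, for $0\le s\le2$,
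$$|M(s)|\le\frac A\lambda N_*e^{\lambda s}+2,\qquad V(s)\le\frac{2D}{\lambda^2}N_*e^{\lambda s}.\tag{10}$$

Gaussian integration by parts gives $M(s)=N(s)+\mathrm E\langle\nabla w,R_s\rangle$. By Cauchy–Schwarz,
$$N(s)\le|M(s)|+\frac2h\sqrt{V(s)}.$$
Substitute (10), divide by $e^{\lambda s}$, and take the supremum. Since $1-A/\lambda=1/\lambda$, we get
$$N_*\le2\lambda+\frac2h\sqrt{2DN_*}\le2\lambda+\frac{N_*}2+\frac{4D}{h^2}.$$
Hence
$$N_*\le4\lambda+8D/h^2.\tag{11}$$

*Step 2: change of variables.* Put $\varepsilon=1/(A+2)$ and $s=1/(1-\varepsilon)$, so that $s\le2$ and $\lambda s=A+2$. Consider
$$T(z)=z-(1-\varepsilon)R(z-sv)=\varepsilon z+(1-\varepsilon)\pi(z-sv)+v.$$
By convexity, $T(K)\subseteq K+v$. Monotonicity of $\pi$ gives $\langle Tz-Tz',z-z'\rangle\ge\varepsilon|z-z'|^2$, so $T$ is injective. Its Jacobian determinant at $Z$ is $\varepsilon^{\operatorname{tr}J_s}$. Since $w\le1_K$,
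$$\gamma(K+v)\ge\mathrm E\Bigl[w\exp\Bigl((1-\varepsilon)\langle Z,R_s\rangle-\tfrac12(1-\varepsilon)^2|R_s|^2-\ln(A+2)\operatorname{tr}J_s\Bigr)\Bigr].$$
Apply Jensen's inequality for the probability measure $w\,d\gamma/\bar w$, and then (10):
$$\begin{aligned}\ln\frac1{\gamma(K+v)}&\le\ln\frac1{\bar w}+\frac{|M(s)|+V(s)/2+N(s)\ln(A+2)}{\bar w}\\&\le\ln\frac2\theta+\frac2\theta\Bigl(2+N_*e^{A+2}\bigl(1+D+\ln(A+2)\bigr)\Bigr).\end{aligned}$$
Together with (11), this proves the theorem. ∎

**Definition VI.2.** Let $k\le n$ and $L=\ln k+2\ln\ell$. A point $x\in S$ is *typical* for $P$ if (9) holds with $v=\sqrt d\,x$, $A=L$ and $D=3L$.

Projections of rank one show that a typical point has $\|x\|_P\le2\sqrt{\ell/d}$.

**Lemma VI.3.** *For every choice of $k\le n$ pivots, the points that are not typical have measure $O(1/\ell)$.*

*Proof.* Put $t=1-1/\ell$. Then $(1-t^2)^{-1/2}\le\sqrt\ell$ and $tL\ge\ln k+\frac32\ln\ell$. Let $Y=\sqrt d\,x$ with $x\sim\mu$, and let $\Pi$ have rank $m\ge1$. By (1) and the inequality $y_+\le e^{ty}/t$,
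$$\mathrm E\bigl(|\langle\Pi Z,Y\rangle|-Lm\bigr)_+\le\frac2t\,\ell^{m/2}e^{-tLm}\le4(k\ell)^{-m}.$$
Again by (1),
$$\Pr(|\Pi Y|^2>3Lm)\le\ell^{m/2}e^{-3t^2Lm/2}\le(k\ell)^{-m}.$$
Summed over the nonzero $\Pi\in\mathcal P$, both bounds give $O(1/\ell)$. Apply Markov's inequality in $x$ to the first sum. ∎

Suppose now that the limit
$$\beta=\lim\sqrt{\frac d{2\ell^3}}\,\ln\ell=\lim\frac{\ln\ell}{\delta\ell}\in[0,\infty]\tag{12}$$
exists. Define $\kappa,b_0\in[0,1]$ by
$$b_0=1-\sqrt{1-\kappa},\qquad\kappa b_0=\min(\beta,1).\tag{13}$$
The solution is unique, since $\kappa(1-\sqrt{1-\kappa})$ increases from $0$ to $1$.

**Lemma VI.4.** *Suppose $\beta>0$, and fix $\theta>0$. Uniformly over all choices of $k\le n^\kappa$ pivots, all typical $x$ and all boxes $Q$,*
$$\mu_x(Q)\ge\theta\quad\Longrightarrow\quad\mu(Q)\ge n^{\kappa-1-o(1)}.$$

*Proof.* Fix $b,\eta>0$ with $b+\eta<b_0$. By (4), some $a_0\in[\delta,(1+\eta)\delta]$ has $\mu_{x,a_0}(Q)\ge\theta/2$. We show that $\mu_{x,a}(Q)\ge n^{-o(1)}$ for all $a\in[(1-b)\delta,\delta]$.

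Since $x$ is typical, the vector $v=(a_0-a)\sqrt d\,x$ satisfies (9) with
$$A=(b+\eta)\delta L,\qquad D=3A^2/L.$$
Here $D\ln(2k)\le3A^2$, and by (12),
$$A\le\bigl((b+\eta)\kappa/\beta+o(1)\bigr)\ln\ell.$$
By (13), $(b+\eta)\kappa/\beta<1$. So there is a fixed $\nu\in(0,1)$ such that the bound in Theorem VI.1, with $\theta/3$ in place of $\theta$, is at most $\ell^\nu$.

Since $\beta>0$, we have $d=\Omega(\ell^3/\ln^2\ell)$. Apply Lemma IV.2 with $u=2\ell^{\nu/2}$, and recall that $\|x\|_P\le2\sqrt{\ell/d}$. Except with probability $Ce^{-2\ell^\nu}$,
$$\|\sqrt d\,q_a-Z-a\sqrt d\,x\|_P\le h:=Cu\sqrt{\ell/d},\tag{14}$$
and the same holds for $a_0$. Moreover, $h\sqrt\ell=O(\ell^{(\nu-1)/2}\ln\ell)\to0$.

Let $K$ be the polyhedron of $Q$. By (14) for $a_0$ and Theorem IV.1,
$$\gamma\bigl(K^{-h}-a_0\sqrt d\,x\bigr)\ge\theta/2-o(1)\ge\theta/3.$$
Theorem VI.1 now gives $\gamma(K^{-h}-a\sqrt d\,x)\ge e^{-\ell^\nu}$. By (14) for $a$,
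$$\mu_{x,a}(Q)\ge e^{-\ell^\nu}-Ce^{-2\ell^\nu}=n^{-o(1)}.$$

Integrating over $a$ and using (2), we obtain
$$\mu(Q)\ge n^{-o(1)}\bigl(F((1-b)\delta)-F(\delta)\bigr)=n^{-(1-b)^2-o(1)}.$$
Finally, let $b\to b_0$, and note that $(1-b_0)^2=1-\kappa$. ∎

## VII. Main results

All the statements assume the setting of Sect. II.

**Theorem VII.1.**

*(a) Suppose $d=\omega(\ln^3n)$. With probability $1-O(1/n)$, every filter satisfies*
$$\mathrm{rec}\le\sigma+C\sqrt{\frac{k\ln n}n}+C\sqrt{\frac{\ln^3n}d}.$$
*In particular, $\mathrm{rec}\le\sigma+o(1)$ if $k=o(n/\ln n)$.*

*(b) Suppose $d=\omega(\ln^3n)$, and fix $\theta\in(0,1)$. With probability $1-o(1)$,*
$$\mathrm{OPT}_\theta(X)=(\theta+o(1))\,\frac{n\ln\ln n}{\ln n}.$$

*(c) If $d=O(\ln^3n)$, every dataset has a stretched filter with $\lceil\sqrt n\rceil$ pivots and $\mathrm{rec}\ge\sigma+\Omega(1)$.*

*Proof.* (a) We may assume $k\le n$. Use Lemma V.1 with $\varepsilon=1/2$, and average (8) over the data points. By Cauchy–Schwarz, the average of the $|x_j''|$ is at most $\sqrt{3k/(2n)}$.

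(b) The upper bound is Lemma III.3. For the lower bound, fix $\theta'<\theta$, and choose $\varepsilon\in(0,1/2]$ so that
$$\theta'':=\theta'\,\frac{1+\varepsilon}{1-\varepsilon}<\theta.$$
Work on the event of Lemma V.1, and consider a filter of cost at most $\theta'n\ln\ell/\ell$. At most $n/\ln\ell$ indices have $\mu(Q_j)>\ln^2\ell/\ell$. At most $\theta''n$ indices have $|x_j''|^2>(1-\varepsilon)\ln\ell/\ell$.

For every other index, and every $\delta\le a\le(1+\varepsilon/2)\delta$, the argument of $\Phi$ in (7) is at most
$$\Bigl(-1+(1+\varepsilon/2)\sqrt{1-\varepsilon}+o(1)\Bigr)\sqrt{2\ln\ell}\longrightarrow-\infty.$$
The remaining terms in (7) tend to zero. By (4), these indices have $\mu_{x_j}(Q_j)=o(1)$, uniformly. So the recall is at most $\theta''+o(1)<\theta$.

(c) Apply Lemma III.2 with $b=c=1/2$ and $\eta=1$. Since $\delta\ln k$ is bounded away from zero, $\mathrm E(\mathrm{rec}-\sigma)$ is bounded below by a positive constant. Some choice of pivots does at least as well as the average. ∎

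For the remaining proofs, fix a $\zeta$-net $\mathcal N$ of $(S,\rho)$, with $\zeta=n^{-3}$ and $|\mathcal N|=e^{O(d\ell)}$. The distance from a pivot to a uniform point has density $O(\sqrt d)$. Hence, for $k\le n$, widening all the intervals of a box by $O(\zeta)$ adds only $O(k\sqrt d\,\zeta)=o(1/n)$ to its measure.

**Theorem VII.2.** *Suppose that $d(\ln\ln n)^2/(2\ln^3n)\to\beta^2$, with $\beta\in[0,\infty]$, and let $\kappa\in[0,1]$ solve*
$$\kappa\bigl(1-\sqrt{1-\kappa}\bigr)=\min(\beta,1).$$
*For every fixed $\theta\in(0,1)$, with probability $1-o(1)$,*
$$\mathrm{OPT}_\theta(X)=n^{\kappa+o(1)}.$$
*For $\beta<1$, stretched filters with random pivots attain this exponent with recall $1-o(1)$.*

*Proof. Upper bound.* If $\beta\ge1$, use the linear scan. Otherwise fix $c\in(\kappa,1)$, and choose $b\in(b_0,1)$ with $1-(1-b)^2<c$. Then $bc>\beta$.

Apply Lemma III.2 with $\eta=1/\ln\ell$. By (12),
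$$\eta k^{(b-o(1))\delta}\ge\ell^{1+\Omega(1)}.$$
Thus $n\,\mathrm E\sigma=o(n^c)$ and $\mathrm E\,\mathrm{rec}=1-o(1)$. By Markov's inequality, with probability $1-o(1)$ the cost is $O(n^c)$ and the recall is $1-o(1)$. Let $c\to\kappa$.

*Lower bound.* We may assume $\beta>0$. Fix $0<c<\kappa$. There are $e^{O(n^cd\ell)}=e^{o(n)}$ sequences of at most $n^c$ pivots from $\mathcal N$. By Lemma VI.3 and Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ each sequence has at most $\theta n/4$ data points that are not typical. Assume this event.

A filter with more than $n^c$ pivots costs more than $n^c$. Consider one with $k\le n^c$ and recall at least $\theta$. Move its pivots to the net and widen its nonempty intervals by $\zeta$. Each new box contains the old one, and is contained in the old one widened by $2\zeta$. So the recall does not decrease, and the cost increases by $o(1)$.

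At least $\theta n/2$ indices have $\mu_{x_j}(Q_j)\ge\theta/2$, and at least $\theta n/4$ of these points are typical. By Lemma VI.4, the cost is at least $n^{\kappa-o(1)}>n^c$. Let $c\to\kappa$. ∎

The intervals of a filter are fixed before the query arrives. A natural alternative fixes a budget $m$ and examines the $m$ data points with the smallest values of $\rho_k(q,\cdot)$, so that the discarding radius depends on $q$. Call this *ranking search*. Its cost is $k+m$. Its recall is defined as before, with $Q_j$ the set of queries for which $x_j$ is examined. These sets need not be boxes.

**Theorem VII.3.** *Each of the following holds with probability $1-o(1)$, uniformly over the pivots and the budget.*

*(a) If $d=\omega(\ln^3n)$ and $k\le k_n=o(n/(d\ln n))$, ranking search has recall at most $m/n+o(1)$.*

*(b) In the setting of Theorem VII.2, fix $0<c<\kappa$. Ranking search with $k+m\le n^c$ has recall $o(1)$.*

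*Proof.* We exchange the roles of the query and the data point. Fix $\varepsilon>0$. In case (a), let $\alpha$ be the least multiple of $\varepsilon$ that is at least $m/n+\varepsilon$. We may assume $\alpha<1$, since otherwise $\mathrm{rec}\le1\le m/n+2\varepsilon$. Only finitely many values of $\alpha$ then occur. In case (b), let $\alpha=n^{c'-1}$ for a fixed $c'\in(c,\kappa)$.

For pivots $P$ from $\mathcal N$ and $q\in S$, let $t(q)$ be the least $\alpha$-quantile of $\rho_k(q,\cdot)$ under $\mu$. This distribution has no atoms, and $t$ is 1-Lipschitz. The box
$$E_q=\{x:\rho_k(q,x)\le t(q)+6\zeta\}$$
has measure $\alpha+o(1/n)$.

For fixed $P$ and $q$, Chernoff's bound shows that more than $m$ data points satisfy $\rho_k(q,x)\le t(q)$. The failure probability is $e^{-\Omega(\varepsilon^2n)}$ in case (a), and $e^{-\Omega(n^{c'})}$ in case (b). In both cases we can take a union bound over all admissible $m$ and all $P$ and $q$ from the net. On the resulting event, for every $q\in S$, more than $m$ data points satisfy $\rho_k(q,x)\le t(q)+2\zeta$.

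Rounding arbitrary pivots to a sequence $P$ from the net changes $\rho_k$ by at most $2\zeta$. So every point examined with the original pivots lies in $E_q$. Therefore
$$\mathrm{rec}\le\frac1n\sum_jg(x_j),\qquad\text{where }g(x)=\mu_x\{q:x\in E_q\}.$$
The function $g$ takes values in $[0,1]$ and depends only on $P$ and $\alpha$. By Hoeffding's inequality and a union bound over the $e^{o(n)}$ choices of these, with probability $1-o(1)$ all such averages are at most
$$\varepsilon+\int g\,d\mu=\varepsilon+\int\mu_q(E_q)\,d\mu(q).$$
The equality is Fubini's theorem, since all balls of radius $r$ have the same measure.

By Lemma VI.3, the queries that are not typical contribute $o(1)$ to the integral. For typical $q$ in case (a), inequality (8) with $x''=0$ gives $\mu_q(E_q)\le\alpha+o(1)$. For typical $q$ in case (b), Lemma VI.4 gives $\mu_q(E_q)=o(1)$, because $c'<\kappa$. Let $\varepsilon\to0$. ∎

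**Remark VII.4** (Nearest neighbours). Choose $r$ so that $n\mu(B_r(q))=M$ is constant. The measure of the queries with no answer has mean at most $e^{-M}$, and one data point changes it by at most $M/n$. By the bounded differences inequality, it is at most $e^{-M}+o(1)$ with probability $1-o(1)$.

On that event, a filter finds the nearest neighbour of $q$ with probability at most $e^{-M}+M\cdot\mathrm{rec}+o(1)$, and misses it with probability at most $e^{-M}+M(1-\mathrm{rec})+o(1)$. Now take $M$ large. The least cost of a filter that finds the nearest neighbour with a fixed probability in $(0,1)$ is $\Theta(n\ln\ln n/\ln n)$ when $d=\omega(\ln^3n)$, and $n^{\kappa+o(1)}$ in the setting of Theorem VII.2.

### A. Conclusion

On the sphere, the curse of [Vol09] extends to filters that make errors, in the form $\mathrm{rec}\le\sigma+o(1)$ for $o(n/\ln n)$ pivots, exactly when $d=\omega(\ln^3n)$. In the lower part of the range considered there, where $d=o(\ln^3n/(\ln\ln n)^2)$, losing a vanishing fraction of the answers reduces the number of distance computations to $n^{o(1)}$.

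The bounds of [Vol09, Pes12] apply to more general spaces, but only to exact search. The papers [Cha03, Isc18] analyse their own constructions, whereas our lower bounds compare these constructions with every choice of pivots and intervals.

The closest lower bound we know for search with errors is due to Bazzani and Dasgupta [Baz26]. For product distributions with marginal densities bounded below, they show that defeatist search in a $k$-d tree is within a constant factor of random guessing once $d\ge C\log^3n$. Their result concerns one specified partition into axis-parallel boxes, each cut out by at most $\log n$ splits. Ours allow arbitrary directions, nearly linearly many constraints, and optimization over the dataset, and they come with matching upper bounds. Neither result contains the other. Theorem VI.1 may also be compared with the Gaussian lower deviation estimates of [Pao22], which bound small probabilities from above, while we bound them from below.

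Our lower bounds assume that all $k$ pivot distances are computed, and that they are then tested separately or through their maximum discrepancy $\rho_k$. Some such restriction is unavoidable in this cost model, because the distances to $d$ linearly independent pivots determine a point of the sphere. The proofs also use the Gaussian description of the sphere. We leave open whether the same thresholds hold in the Hamming cube, and what happens when pivots are selected adaptively during a query.
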